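\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathsf T}
\newcommand{\Ph}{\widehat{\mathbb P}}
\newcommand{\x}{\bm x}
\newcommand{\rxi}{\bm\xi}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{On the Global Complexity of Sequential Convex Approximation for Wasserstein Chance Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributionally robust chance constrained programs (DRCCPs) over a Wasserstein ball of radius $\theta$. Wang, Jiang and Shen showed that sequential convex approximation (SCA) reaches criticality gap $O(1/k)$ after $k$ convex programs, but a critical point can be far from optimal. We add a sampling phase to SCA and obtain a global guarantee: with high probability, every iterate is feasible at radius $\theta$ and costs no more than the global optimum at radius $(1+\delta)\theta$. For an individual constraint and the Euclidean norm this takes $\exp(O(\kappa^2/\delta))$ convex programs, where $\kappa\ge1$ bounds the norm of the data in units of $\theta$. The count depends on neither the dimensions nor the sample size. For the $p$-norm with $1<p<\infty$, the exponent is $\kappa^q/\delta^{q-1}$ with $q=\max\{2,p/(p-1)\}$, and we prove that it is optimal up to a constant factor. The algorithm also handles joint constraints. Under the constraint qualification of Wang, Jiang and Shen and a finite second moment, it improves their criticality rate to $O(k^{-1-1/D})$ for an explicit $D$.

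\medskip\noindent\textbf{Keywords:} Chance Constraints, Wasserstein Distance, Sequential Convex Approximation, Global Optimization, Oracle Complexity
\end{abstract}

\section{Introduction}

A distributionally robust chance constraint asks a decision to be safe with high probability under every distribution near a reference distribution $\Ph$. We study the program
\begin{equation}\label{eq:drccp}
v^*(\theta)=\min_{\x\in\X}\Big\{\bm c^\top\x:\ \inf_{\mathbb P\in\mathcal P_\theta}\mathbb P\{g(\x,\rxi)\le0\}\ge1-\varepsilon\Big\},
\qquad g(\x,\rxi)=\max_{i\in[I]}g_i(\x,\rxi).
\end{equation}
Here $\varepsilon\in(0,1)$, and $g_i(\x,\rxi)=\bm a_i(\x)^\top\rxi-b_i(\x)$ with $\bm a_i$ and $b_i$ affine. The set $\mathcal P_\theta$ consists of the distributions on $\R^m$ within type-1 Wasserstein distance $\theta>0$ of $\Ph$, for the transport cost $\|\cdot\|_p$. The dual norm is $\|\cdot\|_{p^*}$.

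We keep the standing assumptions of Wang, Jiang and Shen \cite{WJS}. The set $\X\subset\R^n$ is nonempty, convex and compact, and $\Ph$ has a finite first moment. For each $\x\in\X$, the norms $\|\bm a_i(\x)\|_{p^*}$ agree for all $i$, and if they vanish then every $b_i(\x)$ is nonnegative.

For an integrable random variable $Y$, write the scaled conditional value-at-risk (CVaR) as
\begin{equation}\label{eq:T}
\T[Y]:=\varepsilon\,\CVaR_{1-\varepsilon}[Y]=\max\{\E[\chi Y]:\ 0\le\chi\le1,\ \E\chi=\varepsilon\}.
\end{equation}
By \cite[Corollary 1]{Xie} (see also \cite{CKW24}), a point $\x\in\X$ is feasible for \eqref{eq:drccp} if and only if
\begin{equation}\label{eq:exact}
\theta\|\bm a_1(\x)\|_{p^*}\le\Phi(\x):=\min\{\E[\chi\,(-g(\x,\rxi))_+]:\ 0\le\chi\le1,\ \E\chi=\varepsilon\}.
\end{equation}
Theorem 1 of \cite{WJS} rests on the identity $\Phi=\T[g_+]-\T[g]$. It turns \eqref{eq:exact} into the difference-of-convex (DC) constraint $f_1\le f_2$, where
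\[
f_1(\x)=\theta\|\bm a_1(\x)\|_{p^*}+\T[g(\x,\rxi)],\qquad f_2(\x)=\T[g(\x,\rxi)_+].
\]
The CVaR approximation imposes the stronger constraint $f_1\le0$. We denote its value by $v^{\CVaR}$.

An SCA step from a feasible point $\bm y$ picks $\bm s\in\partial f_2(\bm y)$ and moves to a solution of
\begin{equation}\label{eq:sca}
v(\bm y,\bm s)=\min_{\x\in\X}\{\bm c^\top\x:\ f_1(\x)\le f_2(\bm y)+\bm s^\top(\x-\bm y)\}.
\end{equation}
The criticality gap of $\bm y$ is $\mathcal G(\bm y)=\bm c^\top\bm y-\sup_{\bm s\in\partial f_2(\bm y)}v(\bm y,\bm s)$. The complexity theorem of \cite[Theorem 3]{WJS} states that the iterates satisfy
\begin{equation}\label{eq:old}
\min_{1\le j\le k}\mathcal G(\x^{(j)})\le\bar M/k,\qquad \bar M=\max_{\x\in\X}\bm c^\top\x-\min_{\x\in\X}\bm c^\top\x.
\end{equation}
We strengthen both the conclusion and the rate of this theorem.

\subsection{Literature Review}

For an empirical $\Ph$ with $N$ samples, DRCCP \eqref{eq:drccp} has exact reformulations with $N$ binary variables \cite{Xie,CKW24}. It is NP-hard even for covering constraints, for which Xie and Ahmed \cite{XA} give a bicriteria approximation that relaxes the risk level. It is convex in certain cases with a Gaussian or log-concave reference distribution \cite{SJ}. Chen, Kuhn and Wiesemann \cite{CKW23} describe a family of convex inner approximations, indexed by $[0,1]^N$, whose best member is exact but NP-hard to find. ALSO-X\# \cite{JX} solves convex programs whose solutions need not be feasible, and then tests them against the exact constraint. We use the same test.

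SCA for chance constraints goes back to Hong, Yang and Zhang \cite{HYZ}, and \cite{WJS} is the work closest to ours. For general DC programs, criticality can be upgraded to directional stationarity \cite{PRA,GH}, which is still a local property. Global cutting-plane methods have bounds that are exponential in a dimension parameter; see Pirani \cite{Pir} for a recent analysis.

Dimension-free global guarantees are known for learning halfspaces with a margin \cite{BS,DKM19}, a problem linked to Wasserstein chance constraints through the ramp loss \cite{HW}. Zhang, Lee, Wainwright and Jordan \cite{ZLWJ} minimize a Lipschitz loss over a norm ball to accuracy $\delta$ with $\exp(O(\delta^{-2}\log(1/\delta)))$ random starts. Diakonikolas, Kane and Manurangsi \cite{DKM20} give up a fraction $\delta$ of the margin, and their running time also has exponent proportional to $\delta^{-2}$. These results allow an error in the loss and have no cost objective. We are not aware of a comparable guarantee for \eqref{eq:drccp}.

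Several of our tools are classical. We approximate a subgradient by Maurey's sampling method \cite{Pis}, which Barman \cite{Bar} used to reduce bilinear problems to convex ones. That curvature of a norm can turn $\delta^{-2}$ into $\delta^{-1}$ is familiar from coresets for convex problems \cite{GJ}. Sampling before descending is the device of Aldous \cite{Ald} and Vavasis \cite{Vav} for speeding up local search. Our oracle lower bound hides a point outside a ball, as in lower bounds for estimating radii of convex bodies \cite{BGK}.

\subsection{Motivation}

Bound \eqref{eq:old} does not compare the iterates with the optimum, and SCA can stop far from it.

\begin{example}\label{ex}
Minimize $x_1+x_2$ over $\X=[0,2]^2$ with $g(\x,\rxi)=\max\{\xi_1-x_1,\xi_2-x_2\}$, $\varepsilon=1/2$ and $\theta=0.01$. Let $\Ph$ be uniform on $(0,0)$, $(1,0)$ and $(0,1)$. Started at $(2,2)$, SCA moves to the CVaR solution, which has cost $2.04$ and criticality gap zero. However, $v^*((1+\delta)\theta)\le1.12+0.12\delta$ for all $\delta\in[0,1]$. Appendix~\ref{app:ex} has the details.
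\end{example}

SCA would succeed if it knew the subgradient of $f_2$ at an optimal point. That subgradient is an average over the violated scenarios, so it can be guessed approximately by sampling. A direct perturbation argument needs a guess with error $O(\delta\theta)$, which leads to the exponent $\delta^{-2}$. We show that error $O(\sqrt\delta\,\theta)$ is enough in the Euclidean case. The resulting subproblem is no longer an inner approximation. But if its radius is tuned to cancel the first-order error, the curvature of the norm forces its optimal solutions to be feasible.

\subsection{Summary of Contributions}

\begin{itemize}
\item[(i)] We give a sampled SCA algorithm whose iterates are feasible and cost at most $v^*((1+\delta)\theta)$ with high probability (Theorem~\ref{thm:main}). It covers the whole setting of \cite{WJS} and needs no constraint qualification. For $1<p<\infty$, its number of convex programs has a bound that does not involve $n$, $m$ or $N$.
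\item[(ii)] In \eqref{eq:old}, the range $\bar M$ is replaced by $v^*((1+\delta)\theta)-v^*(\theta)$. Under the constraint qualification of \cite{WJS} and a finite second moment, $k$ convex programs in total give optimality gap $O(k^{-1/D})$ and criticality gap $O(k^{-1-1/D})$ (Corollary~\ref{cor:rate}).
\item[(iii)] For packing problems we obtain a $(1+\delta)$-approximation at the original radius. If the ball contains a distribution of bounded density, polynomially many programs in $N$ suffice, uniformly in the dimension (Corollaries~\ref{cor:pack} and~\ref{cor:stat}).
\item[(iv)] For individual constraints, the dimension-free exponent is optimal for every $1<p<\infty$ among methods that access $\X$ through convex programs. For $p=2$, Gap-ETH gives a lower bound of the same order on the running time of any algorithm (Theorem~\ref{thm:lower}).
\end{itemize}
These are complexity results. The constants are large, and we make no claim about practical speed.

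\medskip\noindent\textbf{Organization.} Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:compare} derives its consequences, and Section~\ref{sec:lower} proves the lower bounds. The sampling analysis is in Appendix~\ref{app:proof}.

\medskip\noindent\textbf{Notation.} We write $[I]=\{1,\dots,I\}$, $z_+=\max\{z,0\}$ and $\bm b=(b_1,\dots,b_I)$. Expectations over $\rxi$ are under $\Ph$, and infeasible programs have value $+\infty$. As in \cite{WJS}, convex programs are solved exactly, and we count how many are solved.

\section{Approximate Linearizations of DRCCP and the Sampled SCA Algorithm}\label{sec:alg}

\subsection{Approximate Linearizations of DRCCP}

We first express all rows through one coefficient vector.

\begin{lemma}\label{lem:common}
There are an affine map $\bm a:\R^n\to\R^{\bar m}$ and matrices $\bm U_i$ such that $\bm a_i(\x)=\bm U_i\bm a(\x)$ and $\|\bm a(\x)\|_{p^*}=\|\bm a_1(\x)\|_{p^*}$ on $\X$. Put
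\[
\bm\zeta_i=\bm U_i^\top\rxi,\qquad R=\max_{i\in[I]}\|\bm\zeta_i\|_p.
\]
If $I=1$ or $p=2$, one can take $\bar m=m$ and $R\le\|\rxi\|_p$. In all cases one can take $\bar m=mI$ and $R=I^{1/p^*}\|\rxi\|_p$.
\end{lemma}

\begin{proof}
In general, let $\bm a=I^{-1/p^*}(\bm a_1,\dots,\bm a_I)$, and let $\bm U_i$ select block $i$ and multiply it by $I^{1/p^*}$. This also settles $I=1$. For $p=2$, let $\bm a=\bm a_1$. Equality of the norms at $\x,\bm y\in\X$ and at their midpoint gives $\bm a_i(\x)^\top\bm a_i(\bm y)=\bm a(\x)^\top\bm a(\bm y)$. Hence $\bm a(\x)\mapsto\bm a_i(\x)$ extends to a linear isometry on the span of $\bm a(\X)$. Extending it by zero on the orthogonal complement gives a matrix $\bm U_i$ of operator norm at most one.
\end{proof}

Fix any such representation, so that $g_i(\x,\rxi)=\bm a(\x)^\top\bm\zeta_i-b_i(\x)$ on $\X$. Let $r\ge1$ be an integer bounding the dimension of the span of $\bm b(\X)$. One can always take $r=I$, and $r=1$ works when $\bm b$ is constant.

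For $1<p<\infty$ set
\[
t=\min\{p,2\},\qquad q=\frac t{t-1}=\max\{2,p^*\},\qquad K=\max\{1,p-1\}.
\]
For $p\in\{1,\infty\}$ set $t=K=1$. Then all vectors $\bm u,\bm v$ satisfy
\begin{equation}\label{eq:smooth}
\tfrac12\big(\|\bm u+\bm v\|_p^t+\|\bm u-\bm v\|_p^t\big)\le\|\bm u\|_p^t+K\|\bm v\|_p^t.
\end{equation}
This is Clarkson's inequality \cite{Cla} for $1<p\le2$, the 2-uniform smoothness inequality \cite{BCL} for $2\le p<\infty$, and the triangle inequality otherwise.

Given $\delta\in(0,1]$, define
\begin{equation}\label{eq:par}
\eta=\frac{\delta\theta}{11},\qquad h=\frac\theta2\Big(\frac{\delta}{11K}\Big)^{1/t},
\end{equation}
and note that $h+2\eta\le\theta$. Choose $B>0$ with $\E(R-B)_+\le\eta$. Such a $B$ exists because $\E R<\infty$, and any upper bound on $R$ will do. We use two grids:
\begin{itemize}
\item $\Theta$ is the set of integer multiples of $\eta$ in $[0,4\theta]$;
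\item $\mathcal A$ is the set of $\bm\alpha\in\R^I$ with at most $r$ nonzero entries, each equal to $j\eta/(rB)$ for an integer $1\le j\le\lceil\varepsilon rB/\eta\rceil$.
\end{itemize}
Let
\[
\sigma(\x)=\max\big\{\|\bm a(\x)\|_{p^*},\,-b_1(\x)/B,\dots,-b_I(\x)/B\big\}.
\]
For $\bm s\in\R^{\bar m}$, $\bm\alpha\in\mathcal A$ and $\vartheta\in\Theta$, consider
\begin{equation}\label{eq:sub}
\min_{\x\in\X}\big\{\bm c^\top\x:\ \vartheta\,\sigma(\x)+\T[g(\x,\rxi)]\le\bm s^\top\bm a(\x)-\bm\alpha^\top\bm b(\x)\big\}.
\end{equation}
This program is convex. Compared with \eqref{eq:sca}, it needs only an epigraph variable for $\sigma$ and $I$ further linear constraints.

\begin{proposition}\label{prop:key}
Suppose that $v^*((1+\delta)\theta)<v^{\CVaR}$. Then there are disjoint events $D_1,\dots,D_I$, of total probability at most $\varepsilon$, such that
\[
\bm s^\circ=\sum_{i\in[I]}\E[1_{D_i}\bm\zeta_i]
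\]
has the following property. For every $\bm s$ with $\|\bm s-\bm s^\circ\|_p\le h$, there is $(\bm\alpha,\vartheta)\in\mathcal A\times\Theta$ for which \eqref{eq:sub} is feasible, and each of its optimal solutions satisfies \eqref{eq:exact} and costs at most $v^*((1+\delta)\theta)$.
\end{proposition}

\begin{proof}
\textbf{Part 1: the target point.} Let $\X^\circ=\{\x\in\X:\bm c^\top\x\le v^*((1+\delta)\theta)\}$. If $\bm a(\x)=\bm0$ at some $\x\in\X$, then $g(\x,\cdot)\le0$, so $\x$ is feasible for the CVaR approximation. By hypothesis no such point lies in $\X^\circ$. Hence $\Phi/\|\bm a\|_{p^*}$ is continuous on the compact set $\X^\circ$ and attains its maximum $\rho$ at some $\x^\circ$. Since $\X^\circ$ contains a point that is feasible at radius $(1+\delta)\theta$,
\[
\rho\ge(1+\delta)\theta=\theta+11\eta.
\]
Put $\nu=\|\bm a(\x^\circ)\|_{p^*}$ and $\bm u^\circ=\bm a(\x^\circ)/\nu$. If $b_i(\x^\circ)<-B\nu$ for some $i$, then
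\[
\rho\nu=\Phi(\x^\circ)\le\E(-g_i(\x^\circ,\rxi))_+\le\nu\,\E(R-B)_+\le\eta\nu,
\]
which is false. Therefore $\sigma(\x^\circ)=\nu$.

\medskip\noindent\textbf{Part 2: a nearly exact linearization.} Because $\Phi(\x^\circ)>0$, the event $\{g(\x^\circ,\rxi)>0\}$ has probability at most $\varepsilon$. Partition it into events $D_i'$ according to the smallest index $i$ attaining the maximum in $g$. Let $J=\{i:b_i(\x^\circ)\le B\nu\}$. Set $D_i=D_i'$ for $i\in J$ and $D_i=\emptyset$ otherwise, and let $\alpha_i^\circ=\Ph(D_i)$. On $\X$, define the concave function
\[
\Psi(\x)=\sum_i\E[1_{D_i}g_i(\x,\rxi)]-\T[g(\x,\rxi)]
=\bm s^{\circ\top}\bm a(\x)-\bm\alpha^{\circ\top}\bm b(\x)-\T[g(\x,\rxi)].
\]
By \eqref{eq:T}, the sum over $i$ is at most $\T[g(\x,\rxi)_+]$. On $D_i'$ with $i\notin J$ we have $0<g(\x^\circ,\rxi)\le\nu(R-B)$. So at $\x^\circ$ the sum is at least
\[
\E\,g(\x^\circ,\rxi)_+-\eta\nu\ge\T[g(\x^\circ,\rxi)_+]-\eta\nu.
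\]
Using $\Phi=\T[g_+]-\T[g]$, we conclude that
\begin{equation}\label{eq:psi}
\Psi\le\Phi\ \text{ on }\X,\qquad\Psi(\x^\circ)\ge(\rho-\eta)\nu.
\end{equation}

\medskip\noindent\textbf{Part 3: the choice of $\bm\alpha$.} Minimize $\sum_i\alpha_i'$ over vectors $\bm\alpha'\ge\bm0$ supported on $J$ that satisfy $\bm\alpha'^\top\bm b(\x)=\bm\alpha^{\circ\top}\bm b(\x)$ on $\X$. This linear program has at most $r$ independent equations, and $\bm\alpha^\circ$ is feasible for it. A basic optimal solution $\bm\alpha'$ thus has at most $r$ nonzero entries, each at most $\varepsilon$. Round them up to multiples of $\eta/(rB)$ to obtain $\bm\alpha\in\mathcal A$. The vector $\bm\alpha-\bm\alpha'$ is nonnegative, is supported on $J$, and has sum at most $\eta/B$.

Let $\bm e=\bm s-\bm s^\circ$. The constraint of \eqref{eq:sub} now reads
\[
\vartheta\sigma(\x)\le\Psi(\x)+\bm e^\top\bm a(\x)-(\bm\alpha-\bm\alpha')^\top\bm b(\x).
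\]
By \eqref{eq:psi} and the definition of $J$, the point $\x^\circ$ satisfies it whenever
\begin{equation}\label{eq:theta}
\vartheta\le\rho+\bm e^\top\bm u^\circ-2\eta.
\end{equation}
For such a $\vartheta$, let $\x^1$ be any optimal solution of \eqref{eq:sub}. Then $\bm c^\top\x^1\le\bm c^\top\x^\circ$, so $\x^1\in\X^\circ$ and $\sigma_1:=\sigma(\x^1)>0$. Put $\bm u^1=\bm a(\x^1)/\sigma_1$ and $\psi=\Psi(\x^1)/\sigma_1$. We have $\|\bm u^1\|_{p^*}\le1$ and $-b_i(\x^1)\le B\sigma_1$ for all $i$. The constraint at $\x^1$ therefore gives
\begin{equation}\label{eq:low}
\psi\ge\vartheta-\bm e^\top\bm u^1-\eta.
\end{equation}
It remains to choose $\vartheta\in\Theta$ satisfying \eqref{eq:theta} so that $\psi\ge\theta$. Then $\Phi(\x^1)\ge\Psi(\x^1)\ge\theta\sigma_1\ge\theta\|\bm a(\x^1)\|_{p^*}$, as required.

\medskip\noindent\textbf{Part 4: the choice of $\vartheta$.} If $\rho>3\theta$, take $\vartheta\in\Theta\cap[2\theta-\eta,2\theta]$. Since $h+2\eta\le\theta$, condition \eqref{eq:theta} holds and \eqref{eq:low} gives $\psi\ge\theta$.

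If $\rho\le3\theta$, the right side of \eqref{eq:theta} lies in $[0,4\theta]$. Round it down to $\vartheta\in\Theta$. Then \eqref{eq:low} gives
\begin{equation}\label{eq:A}
\psi\ge\rho-4\eta+\bm e^\top(\bm u^\circ-\bm u^1).
\end{equation}
Let $\tau=1/\nu+1/\sigma_1$ and $\bar\x=(\x^\circ/\nu+\x^1/\sigma_1)/\tau\in\X^\circ$. Concavity of $\Psi$, \eqref{eq:psi} and the maximality of $\rho$ yield
\begin{equation}\label{eq:B}
\rho-\eta+\psi\le\tau\Psi(\bar\x)\le\tau\rho\|\bm a(\bar\x)\|_{p^*}=\rho\|\bm u^\circ+\bm u^1\|_{p^*}=\rho\,\bm w^\top(\bm u^\circ+\bm u^1)
\end{equation}
for some $\bm w$ with $\|\bm w\|_p=1$. Write $\psi=2\psi-\psi$, and apply \eqref{eq:A} to the first term and \eqref{eq:B} to the second:
\begin{align*}
\psi&\ge3\rho-9\eta-(\rho\bm w-2\bm e)^\top\bm u^\circ-(\rho\bm w+2\bm e)^\top\bm u^1\\
&\ge3\rho-9\eta-\|\rho\bm w-2\bm e\|_p-\|\rho\bm w+2\bm e\|_p.
\end{align*}
By \eqref{eq:par}, $K(2h)^t=\theta^{t-1}\eta\le\rho^{t-1}\eta$. So \eqref{eq:smooth} and concavity of $z\mapsto z^{1/t}$ give
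\[
\tfrac12\big(\|\rho\bm w-2\bm e\|_p+\|\rho\bm w+2\bm e\|_p\big)\le(\rho^t+\rho^{t-1}\eta)^{1/t}\le\rho+\eta.
\]
Hence $\psi\ge\rho-11\eta\ge\theta$.
\end{proof}

\subsection{Sampled SCA Algorithm for DRCCP}

We now need to guess $\bm s^\circ$ to within $h$. Fix a positive number $\Lambda\ge\T[R]$, and put
\[
\kappa=\Lambda/\theta,\qquad W=1+I\,\E R/\Lambda.
\]
By \eqref{eq:T}, $\varepsilon\,\E R\le\T[R]\le\E R$. Thus $W\le1+I/\varepsilon$ always, and any positive $\Lambda\ge\E R$ is admissible and gives $W\le1+I$. If $R\le\bar R$, the choice $\Lambda=\varepsilon\bar R$ is also admissible. We use one of two samplers.

\medskip\noindent\emph{Scenario sampler} (for $1<p<\infty$). Let $\mathbb Q$ be the law of the following vector. With probability $1/W$ it is $\bm0$. Otherwise it is $\Lambda\bm\zeta_i/R$, where $i$ is uniform on $[I]$ and $\rxi$ is drawn independently with density $R/\E R$ with respect to $\Ph$. The sampler returns the average of
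\begin{equation}\label{eq:ell}
\ell=\big\lceil(8\kappa)^q(11K^2/\delta)^{q-1}\big\rceil
\end{equation}
independent draws from $\mathbb Q$. Set $G_1=2W^\ell$, and set $G_1=\infty$ if $p\in\{1,\infty\}$.

\medskip\noindent\emph{Uniform sampler.} Return a uniform point of $\{\bm s\in\R^{\bar m}:\|\bm s\|_p\le\Lambda+h\}$. Set
\[
G_2=(1+\Lambda/h)^{\bar m}=\big(1+2\kappa(11K/\delta)^{1/t}\big)^{\bar m}.
\]
Let $G=\min\{G_1,G_2\}$, and use the sampler that attains this minimum.

\begin{algorithm}[H]
\caption{Sampled SCA for DRCCP \eqref{eq:drccp}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\delta\in(0,1]$, failure probability $\beta\in(0,1)$, number of steps $k\ge1$.
\State Start a list with an optimal CVaR solution, if there is one, and any known feasible points.
\For{$\lceil G\ln(1/\beta)\rceil$ independent draws $\bm s$ from the sampler}
\State Solve \eqref{eq:sub} for each $(\bm\alpha,\vartheta)\in\mathcal A\times\Theta$, and add the solution to the list if it satisfies \eqref{eq:exact}.
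\EndFor
\State If the list is empty, report failure. Otherwise let $\x^{(0)}$ be its cheapest member.
\State \textbf{Output:} $\x^{(0)}$ and the iterates $\x^{(1)},\dots,\x^{(k)}$ of $k$ SCA steps \eqref{eq:sca}.
\end{algorithmic}
\end{algorithm}

Write $\omega(\delta)=v^*((1+\delta)\theta)-v^*(\theta)$ for the cost of enlarging the radius.

\begin{theorem}\label{thm:main}
Suppose that $v^*((1+\delta)\theta)<\infty$. With probability at least $1-\beta$, Algorithm~\ref{alg} returns points that are feasible for DRCCP \eqref{eq:drccp} at radius $\theta$ and satisfy
\begin{gather}
\bm c^\top\x^{(k)}\le\dots\le\bm c^\top\x^{(0)}\le\min\{v^{\CVaR},\,v^*((1+\delta)\theta)\},\label{eq:global}\\
\min_{0\le j<k}\mathcal G(\x^{(j)})\le\omega(\delta)/k.\label{eq:crit}
\end{gather}
Besides the $k$ SCA steps, the number of convex programs solved is at most
\begin{equation}\label{eq:count}
1+\big\lceil G\ln(1/\beta)\big\rceil\Big(1+\frac{44}\delta\Big)\Big(1+I\Big\lceil\frac{11\varepsilon rB}{\delta\theta}\Big\rceil\Big)^r.
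\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Three comments help to read the statement.
\begin{itemize}
\item[(i)] Let $I=1$, $1<p<\infty$ and $\kappa\ge1$. Suppose that
\begin{equation}\label{eq:class}
\E\|\rxi\|_p\le\kappa\theta,\qquad\varepsilon\|\rxi\|_p\le2\kappa\theta\ \text{ almost surely},
\end{equation}
as is the case when $\|\rxi\|_p\le\kappa\theta$. Take $\Lambda=\kappa\theta$ and $B=2\kappa\theta/\varepsilon$. Then $W\le2$, and for fixed $p$ and $\beta$ the count \eqref{eq:count} is $\exp(O(\kappa^q/\delta^{q-1}))$. For $p\ge2$ this is $\exp(O(\kappa^2/\delta))$.
\item[(ii)] The data may be centered at any point $\rxi_0$. Replacing $\rxi$ by $\rxi-\rxi_0$ and $b_i$ by $b_i-\bm a_i^\top\rxi_0$ leaves the problem unchanged, though it may change $r$.
\item[(iii)] We have $\omega(\delta)\le\bar M$. If a feasible point is supplied, as in \cite{WJS}, then \eqref{eq:old} continues to hold with probability one.
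\end{itemize}

\section{Improved Guarantees: Comparison with Plain SCA}\label{sec:compare}

\subsection{A Faster Rate for the Same Number of Convex Programs}

To compare Theorem~\ref{thm:main} with \eqref{eq:old}, we must count the programs of the sampling phase as well. We use the constraint qualification under which \cite{WJS} prove convergence to critical points. Below, $\mathcal N_\X$ denotes the normal cone.

\begin{assumption}[{\cite[Assumption 1]{WJS}}]\label{ass}
If $\x\in\X$ and $f_1(\x)=f_2(\x)$, then $\bm0\notin\partial f_1(\x)-\partial f_2(\x)+\mathcal N_\X(\x)$.
\end{assumption}

\begin{corollary}\label{cor:rate}
Suppose that $\E R^2<\infty$ and that, for some $L,\delta_0>0$,
\begin{equation}\label{eq:lip}
\omega(\delta)\le L\delta\qquad\text{for }0<\delta\le\delta_0.
\end{equation}
For all large $k$, Algorithm~\ref{alg} can be run with at most $k$ convex programs in total so that, with probability at least $1-\beta$, some iterate $\x$ satisfies
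\begin{equation}\label{eq:r1}
\bm c^\top\x-v^*(\theta)=O(k^{-1/D}),\qquad\mathcal G(\x)=O(k^{-1-1/D}),\qquad D=\bar m/t+2r+1.
\end{equation}
For $1<p<\infty$, it can instead be run so that
\begin{equation}\label{eq:r2}
\bm c^\top\x-v^*(\theta)=O\big((\log k)^{-1/(q-1)}\big),\qquad\mathcal G(\x)=O\big(k^{-1}(\log k)^{-1/(q-1)}\big).
\end{equation}
The constants depend only on $L,\delta_0,\beta,p,\kappa,W,I,r$ and $\E R^2/\theta^2$, and in \eqref{eq:r1} also on $\bar m$.

Condition \eqref{eq:lip} holds for every feasible instance satisfying Assumption~\ref{ass}. Without that assumption, it holds for almost every $\theta$ with $v^*(\theta)<\infty$.
\end{corollary}

\begin{proof}
Since $(R-B)_+\le R^2/(4B)$, we may take $B=\theta+\E R^2/(4\eta)$. Then \eqref{eq:count} is $O(G\delta^{-2r-1})$. This is $O(\delta^{-D})$ by the formula for $G_2$, and $\exp(O(\delta^{1-q}))$ by the formula for $G_1$. Choose $\delta=Ck^{-1/D}$ or $\delta=C(\log k)^{-1/(q-1)}$, with $C$ large enough that \eqref{eq:count} is at most $k/2$. Take $\lfloor k/2\rfloor$ SCA steps and apply \eqref{eq:global}, \eqref{eq:crit} and \eqref{eq:lip}.

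Now let Assumption~\ref{ass} hold, let $\x^*$ be optimal, and let $\bm s\in\partial f_2(\x^*)$. By \cite[Lemma 2]{WJS}, subproblem \eqref{eq:sca} at any feasible point has a Slater point. So there are $\tilde\x\in\X$ and $\gamma>0$ with
\[
f_1(\tilde\x)-f_2(\x^*)-\bm s^\top(\tilde\x-\x^*)=-\gamma.
\]
By convexity, $f_1-f_2\le-\tau\gamma$ at $(1-\tau)\x^*+\tau\tilde\x$ for $\tau\in[0,1]$. For small $\delta$, take $\tau=\delta\theta\max_\X\|\bm a\|_{p^*}/\gamma$. This point is then feasible at radius $(1+\delta)\theta$, so $\omega(\delta)\le\tau\bar M$. Finally, $v^*$ is monotone, hence differentiable almost everywhere on the interval where it is finite. This gives the last claim.
\end{proof}

Criticality gap $\bar\epsilon$ therefore takes $O(\bar\epsilon^{\,-D/(D+1)})$ convex programs, against $O(\bar\epsilon^{\,-1})$ in \eqref{eq:old}, and the cost tends to the global optimum. Note that \eqref{eq:old} itself needs neither \eqref{eq:lip} nor a second moment.

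\subsection{Packing Problems and Statistically Valid Radii}

For packing constraints, such as those of a continuous multidimensional knapsack, the guarantee can be stated at the original radius.

\begin{corollary}\label{cor:pack}
Suppose that $\bm0\in\X$, each $\bm a_i$ is linear, each $b_i$ is a nonnegative constant, and $\bm a_i(\x)^\top\rxi\ge0$ $\Ph$-almost surely for all $\x\in\X$. Then one can take $r=1$. With probability at least $1-\beta$, Algorithm~\ref{alg} returns a feasible point whose profit $-\bm c^\top\x^{(0)}$ is at least $1/(1+\delta)$ times the optimal profit $-v^*(\theta)$.
\end{corollary}

\begin{proof}
The origin is feasible, so an optimal point $\x^*$ exists. Let $\x'=\x^*/(1+\delta)\in\X$. Then $g(\x',\rxi)\le g(\x^*,\rxi)$ almost surely, and
\[
\Phi(\x')\ge\Phi(\x^*)\ge\theta\|\bm a_1(\x^*)\|_{p^*}=(1+\delta)\theta\|\bm a_1(\x')\|_{p^*}.
\]
Hence $v^*((1+\delta)\theta)\le v^*(\theta)/(1+\delta)$, and Theorem~\ref{thm:main} applies.
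\end{proof}

For fixed $\kappa$, $\delta$, $\varepsilon$ and $1<p<\infty$, the count \eqref{eq:count} in Corollary~\ref{cor:pack} is polynomial in the number of rows $I$ and in $B/\theta$.

The count grows as $\theta$ shrinks. A standard calibration, however, chooses $\theta$ so that the ball contains the true distribution \cite{MK}. This keeps the count polynomial in every dimension.

\begin{corollary}\label{cor:stat}
Let $p=2$, and let $\Ph$ be supported on $N$ points of $[0,1]^m$. Suppose that $\mathcal P_\theta$ contains a distribution with density at most $\phi^m$. For every $\gamma>0$, the guarantee of Theorem~\ref{thm:main} is obtained with at most $CN^{1+\gamma+I/m}$ programs in the sampling phase, where $C$ depends only on $\delta,\beta,\phi,I$ and $\gamma$.
\end{corollary}

\begin{proof}
Center the cube at the origin, and take $\Lambda=B=\sqrt m/2$ and $r=I$. Then $W\le1+I$. Under the distribution with bounded density, the expected distance to the nearest sample is at most $\theta$. So the $N$ balls of radius $2\theta$ around the samples carry at least half of its mass. The unit ball has volume at most $(2\pi e/m)^{m/2}\le(5/\sqrt m)^m$. Hence $1/2\le N(5\phi/\kappa)^m$, that is,
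\[
\kappa\le5\phi(2N)^{1/m}.
\]
The last two factors of \eqref{eq:count} are therefore $O(N^{I/m})$. Also $G_2\le2NC_1^m$, where $C_1=1+10\phi\sqrt{11/\delta}$. If $C_1^m\le(2N)^\gamma$, then $G_2\le(2N)^{1+\gamma}$. Otherwise $\kappa\le5\phi C_1^{1/\gamma}$, and $G_1$ is bounded by a constant.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

A \emph{convex programming oracle} for $\X$ receives a closed convex function $f:\R^n\to\R\cup\{+\infty\}$. It returns some minimizer of $f$ over $\X$, or reports that $f=+\infty$ on $\X$. The CVaR approximation, ALSO-X\#, SCA and Algorithm~\ref{alg} all access $\X$ in this way when $I=1$. Call a point \emph{$\delta$-good} if it is feasible at radius $\theta$ and costs at most $v^*((1+\delta)\theta)$.

For running times we use the randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR}, in the following form. There are $c_0,\gamma_0\in(0,1)$ such that no bounded-error algorithm with running time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma_0M$ clauses.

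\begin{theorem}\label{thm:lower}
Consider instances with $I=1$ that satisfy \eqref{eq:class} and come with a feasible point.
\begin{itemize}
\item[(a)] Let $1<p<\infty$, $\varepsilon\in(0,1)$, $\kappa\ge2$, $0<\delta\le1/26$ and $d=\lfloor(\kappa/32)^q\delta^{1-q}\rfloor\ge1$. Suppose that a randomized algorithm accesses $\X$ only through a convex programming oracle and finds a $\delta$-good point with probability at least $1/2$. Then it makes at least $e^{d/8}/2-1$ queries in the worst case.
\item[(b)] Let $p=2$ and $\varepsilon=1/2$. Under Gap-ETH there is $c_1>0$ such that no algorithm finds a $\delta$-good point with probability at least $2/3$ in time $2^{c_1\kappa^2/\delta}$ times a polynomial in the input size. This holds even if $\X$ is a box and $\Ph$ is an empirical distribution.
\end{itemize}
\end{theorem}

Together with comment (i) after Theorem~\ref{thm:main}, part (a) shows that the optimal number of convex programs on this class is $\exp(\Theta(\kappa^q/\delta^{q-1}))$ as $\kappa^q/\delta^{q-1}\to\infty$. We do not claim that the dependence of \eqref{eq:count} on $I$ and $r$, or the rate \eqref{eq:r1}, is optimal.

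Both parts use one construction, which encodes the maximization of an $\ell_1$-norm.

\begin{lemma}\label{lem:gadget}
Let $1<p<\infty$, $\varepsilon\in(0,1)$, $\mu\in[0,1]$, $\gamma\in(0,1]$, $\kappa\ge2$ and $0<\delta\le\gamma/13$. Let $d\le(\gamma\kappa/16)^q\delta^{1-q}$ be a positive integer. There is an individual chance constraint in the variables $(y,\bm u)\in[0,1]\times\R^d$ that satisfies \eqref{eq:class} with $\theta=1$ and has the following properties.
\begin{itemize}
\item[(i)] If $\|\bm u\|_\infty\le1$, then $(1,\bm u)$ is feasible at radius $1+\delta$.
\item[(ii)] If $\|\bm u\|_\infty\le1$ and $\|\bm u\|_1\ge(\mu+\gamma)d$, then $(0,\bm u)$ is feasible at radius $1+\delta$.
\item[(iii)] If $\|\bm u\|_1\le\mu d$, then $(0,\bm u)$ is infeasible at radius $1$.
\end{itemize}
\end{lemma}

\begin{proof}
We need vectors $\bm v_0,\dots,\bm v_d$ and $\bm w_0,\dots,\bm w_d$ in $\R^m$ with
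\[
\|\bm v_j\|_p=1,\qquad\bm v_j^\top\bm w_l=1_{\{j=l\}},\qquad\Big\|\sum_jz_j\bm w_j\Big\|_{p^*}\le\|\bm z\|_q\quad\text{for all }\bm z.
\]
For $p\le2$, use the standard basis for both families. For $p>2$, take $d+1$ rows $\bm H_j$ of a Hadamard matrix of order $m>d$, and put $\bm v_j=m^{-1/p}\bm H_j$ and $\bm w_j=m^{-1/p^*}\bm H_j$. The last inequality follows from orthogonality, because a power mean of order $p^*<2$ is at most the quadratic mean.

Set $\Gamma=4\delta/\gamma$, $\lambda=4\Gamma/\kappa$ and $b_0=2(1-\delta-\Gamma\mu)/\varepsilon$. The hypotheses give $\lambda^qd\le\delta$ and $3\Gamma+\delta\le1$. The latter implies $4\Gamma/\varepsilon\le b_0\le2/\varepsilon$. Let $\Ph$ put mass $\varepsilon/(4d)$ on each of the $2d$ points
\[
b_0\bm v_0\pm(\kappa/\varepsilon)\bm v_j,\qquad j\in[d],
\]
and mass $1-\varepsilon/2$ on the origin. The $2d$ points have norm at most $2\kappa/\varepsilon$, so \eqref{eq:class} holds. Define
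\[
\bm a(y,\bm u)=\bm w_0+\lambda\sum_{j\in[d]}u_j\bm w_j,\qquad b(y,\bm u)=b_0+4y/\varepsilon.
\]
We always have $\|\bm a\|_{p^*}\ge\bm a^\top\bm v_0=1$. If $\|\bm u\|_\infty\le1$, then $\|\bm a\|_{p^*}\le(1+\lambda^qd)^{1/q}\le1+\delta$.

At $y=0$, the slack $-g$ equals $b_0$ at the origin and $\mp4\Gamma u_j/\varepsilon$ on pair $j$. In \eqref{eq:exact}, let $\chi$ select all $2d$ points and mass $\varepsilon/2$ at the origin. This gives
\[
\Phi(0,\bm u)\le1-\delta+\Gamma\big(\|\bm u\|_1/d-\mu\big),
\]
which proves (iii). If $\|\bm u\|_\infty\le1$, the origin has the largest slack, so equality holds. In case (ii) we get $\Phi(0,\bm u)\ge1+3\delta\ge(1+\delta)^2$, as required. In case (i) every slack is at least $4(1-\Gamma)/\varepsilon\ge2/\varepsilon$, so $\Phi(1,\bm u)\ge2\ge(1+\delta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part (a).} Apply Lemma~\ref{lem:gadget} with $\mu=\gamma=1/2$, and minimize $y$. Let $U_0\subset\R^d$ be the closed Euclidean ball of radius $\sqrt d/2$ around the origin. Its points satisfy $\|\bm u\|_1\le d/2$. For a uniformly random $\bm z\in\{-1,1\}^d$, let
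\[
U_{\bm z}=\operatorname{conv}(U_0\cup\{\bm z\}),\qquad\X_{\bm z}=[0,1]\times U_{\bm z},\qquad\X_0=[0,1]\times U_0.
\]
The point $(1,\bm0)$ is feasible in all these instances. By Lemma~\ref{lem:gadget}, every $\delta$-good point for $\X_{\bm z}$ has the form $(0,\bm u)$ with $\bm u\in U_{\bm z}\setminus U_0$.

We claim that a fixed convex set $C$ disjoint from $U_0$ meets $U_{\bm z}$ with probability at most $e^{-d/8}$. If $C$ is nonempty, separation gives a Euclidean unit vector $\bm w$ with $\bm w^\top\bm u\ge\sqrt d/2$ on $C$. Every point of $U_{\bm z}\setminus U_0$ is a convex combination that puts positive weight on $\bm z$. So $C$ can meet $U_{\bm z}$ only if $\bm w^\top\bm z\ge\sqrt d/2$. Hoeffding's inequality bounds the probability of this event by $e^{-d/8}$.

Fix an oracle for $\X_0$, and let the oracle for $\X_{\bm z}$ give the same reply whenever that reply is valid. Suppose that the algorithm makes at most $Q$ queries. Fix its random bits and run it on $\X_0$. For each query $f$, the set
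\[
C_f=\Big\{\bm u:\ f(y,\bm u)<\min_{\X_0}f\ \text{ for some }y\in[0,1]\Big\}
\]
is convex and disjoint from $U_0$. If $U_{\bm z}$ misses all these sets, the run on $\X_{\bm z}$ is identical. The $\bm u$-part of its output is then a fixed vector. By the claim, this vector lies in $U_{\bm z}\setminus U_0$ with probability at most $e^{-d/8}$. The success probability, averaged over $\bm z$ and the random bits, is thus at most $(Q+1)e^{-d/8}$. This proves (a).

\medskip\noindent\textbf{Part (b).} Take a formula with $n'$ variables and $M$ clauses, repeating literals so that each clause has three. For $\bm z\in[-1,1]^{n'}$, represent literals by $\pm z_j$, with $+1$ meaning true. To a clause with literals $l_1,l_2,l_3$ and sum $S$, assign the five affine functions
\[
\tfrac16\,(l_1-l_2,\ \ l_2-l_3,\ \ l_1-l_3,\ \ S-1,\ \ S+3).
\]
Together they form an affine map $\bm u(\bm z)\in[-1,1]^d$ with $d=5M$. At a vertex of the cube, the five absolute values sum to $8/6$ if the clause is satisfied and to $4/6$ otherwise. The convex function $\|\bm u(\bm z)\|_1/d$ attains its maximum at a vertex. That maximum is $4/15$ for a satisfiable formula. It is at most $4/15-2\gamma_0/15$ if every assignment violates at least $\gamma_0M$ clauses.

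Apply Lemma~\ref{lem:gadget} with $\gamma=2\gamma_0/15$, $\mu=4/15-\gamma$, $\kappa=2$ and $\delta=\gamma^2/(64d)$, where we may assume that $\gamma_0$ is rational. Substitute $\bm u=\bm u(\bm z)$ and minimize $y$ over the box $[0,1]\times[-1,1]^{n'}$. The instance is rational and has size polynomial in $M$, and $\Ph$ is the empirical distribution of $8d$ points, counted with multiplicity. A $\delta$-good point has $y=0$ in the satisfiable case and $y>0$ in the other case. Since $\kappa^2/\delta=1280M/\gamma^2$, an algorithm as in (b) with $c_1<c_0\gamma^2/1280$ would contradict Gap-ETH.
\end{proof}

\appendix
\section{Details of Example~\ref{ex}}\label{app:ex}

The slacks $-g$ in scenarios $(1,0)$ and $(0,1)$ are at most $x_1-1$ and $x_2-1$. Give these scenarios mass $1/3$ and $1/6$, in either order, in \eqref{eq:T}. The CVaR constraint then implies
\[
2\min\{x_1,x_2\}+\max\{x_1,x_2\}\ge3.06.
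\]
The unique minimizer of $x_1+x_2$ under this inequality is $(1.02,1.02)$. Its slacks are $1.02$, $0.02$ and $0.02$, so it satisfies the CVaR constraint and is the unique CVaR solution.

All scenarios are strictly safe at this point and at $(2,2)$, so $f_2$ vanishes near both. Subproblem \eqref{eq:sca} at either point is thus the CVaR approximation. Hence SCA stops at cost $2.04$ with criticality gap zero.

For $\theta'=(1+\delta)\theta$, the point $(6\theta',1+6\theta')$ violates scenario $(1,0)$ and has slack $6\theta'$ in the other two. So $\Phi=\theta'$ there, and the point is feasible at radius $\theta'$. Its cost is $1.12+0.12\delta$.

\section{Complexity of the Sampled SCA Algorithm}\label{app:proof}

\begin{lemma}\label{lem:sample}
Let $D_1,\dots,D_I$ be disjoint events of total probability at most $\varepsilon$, and let $\bm s^\circ=\sum_i\E[1_{D_i}\bm\zeta_i]$. A draw $\bm s$ satisfies $\|\bm s-\bm s^\circ\|_p\le h$ with probability at least $1/G_1$ for the scenario sampler, and at least $1/G_2$ for the uniform sampler.
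\end{lemma}

\begin{proof}
By \eqref{eq:T},
\begin{equation}\label{eq:mass}
\|\bm s^\circ\|_p\le\sum_i\E[1_{D_i}R]\le\T[R]\le\Lambda.
\end{equation}
So the ball of radius $h$ around $\bm s^\circ$ lies in the ball used by the uniform sampler. The ratio of their volumes is $1/G_2$.

For the scenario sampler, define a probability measure $\mathbb Q^\circ$ as follows. For each $i$, push the measure $1_{D_i}(R/\Lambda)\,d\Ph$ forward by $\rxi\mapsto\Lambda\bm\zeta_i/R$. Add these measures, whose total mass is at most one by \eqref{eq:mass}, and put the remaining mass at $\bm0$. Then $\mathbb Q^\circ$ has mean $\bm s^\circ$ and is supported on vectors of norm at most $\Lambda$. The measure $W\mathbb Q$ is built in the same way, with each $1_{D_i}$ replaced by $1$ and with an additional mass $1$ at $\bm0$. Hence $\mathbb Q^\circ\le W\mathbb Q$, and the product measures satisfy
\begin{equation}\label{eq:dom}
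(\mathbb Q^\circ)^{\otimes\ell}\le W^\ell\,\mathbb Q^{\otimes\ell}.
\end{equation}

We now apply Maurey's argument to $\mathbb Q^\circ$. Let $\bm Y_1,\dots,\bm Y_\ell$ be independent draws from it, and let $\pi_1,\dots,\pi_\ell$ be independent uniform signs. Induction with \eqref{eq:smooth} gives $\E\|\sum_j\pi_j\bm Y_j\|_p^t\le K\ell\Lambda^t$. By symmetrization and Jensen's inequality,
\[
\E\Big\|\frac1\ell\sum_j\bm Y_j-\bm s^\circ\Big\|_p\le\frac2\ell\,\E\Big\|\sum_j\pi_j\bm Y_j\Big\|_p\le2K^{1/t}\Lambda\,\ell^{-1/q}\le\frac h2.
\]
The last step uses \eqref{eq:ell} and $q/t=q-1$, which give
\[
\ell^{1/q}\ge8\kappa(11K^2/\delta)^{1/t}=4K^{1/t}\Lambda/h.
\]
By Markov's inequality, the average is within $h$ of $\bm s^\circ$ with probability at least $1/2$. By \eqref{eq:dom}, the same event has probability at least $W^{-\ell}/2=1/G_1$ for draws from $\mathbb Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
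Every point on the list is feasible at radius $\theta$. If $v^{\CVaR}\le v^*((1+\delta)\theta)$, the CVaR solution gives the bound on $\bm c^\top\x^{(0)}$ in \eqref{eq:global}.

Otherwise take $\bm s^\circ$ from Proposition~\ref{prop:key}; it does not depend on the draws. By Lemma~\ref{lem:sample}, the probability that no draw is within $h$ of $\bm s^\circ$ is at most $(1-1/G)^{G\ln(1/\beta)}\le\beta$. If some draw is, Proposition~\ref{prop:key} shows that a point of cost at most $v^*((1+\delta)\theta)$ enters the list.

The rest is the telescoping argument of \cite{WJS}. The linearization in \eqref{eq:sca} lies below $f_2$ and agrees with it at the current point. So every iterate is feasible and the costs do not increase. This completes \eqref{eq:global}. By the definition of the gap, $\mathcal G(\x^{(j)})\le\bm c^\top\x^{(j)}-\bm c^\top\x^{(j+1)}$. Therefore
\[
\sum_{j=0}^{k-1}\mathcal G(\x^{(j)})\le\bm c^\top\x^{(0)}-v^*(\theta)\le\omega(\delta),
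\]
which proves \eqref{eq:crit}. Finally, $|\Theta|\le1+44/\delta$ and $|\mathcal A|\le(1+I\lceil\varepsilon rB/\eta\rceil)^r$, which gives \eqref{eq:count}.
\end{proof}

\end{document}
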